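\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[mathscr]{euscript}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\s}[1]{\mathscr{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Ch}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indist}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A short proof of the limit theorem for causal isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone dose-response curve can be estimated from confounded data by isotonic regression of doubly-robust pseudo-outcomes. Westling, Gilbert and Carone showed that this estimator has a scaled Chernoff limit. Their proof combines an influence function expansion, a maximal inequality for degenerate $U$-processes and a general theory of Grenander-type estimators. In this work, we give a short proof that uses none of these. A leave-one-out bound removes the double sum from the estimator. One application of a textbook functional central limit theorem, in a weighted norm, then yields the Brownian limit, the rate of convergence and the negligibility of the empirical process remainder. The argument needs a weaker entropy condition than the original. We also make explicit three conditions that the original proof uses but the original statement omits, and show that none can be dropped.
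\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

The effect of a continuous exposure on an outcome is often known to be monotone. Without confounding, it can then be estimated by isotonic regression, whose cube-root limit theory is classical \citep{Brunk,Groeneboom,KP}. With confounding, the outcomes may be replaced by the doubly-robust pseudo-outcomes of \citet{Kennedy}. \citet{WGC}, henceforth WGC, called the resulting procedure \emph{causal isotonic regression}. Their main result, Theorem~2, says that the Chernoff limit survives this replacement, even if one of the two nuisance functions is estimated inconsistently.

The difficulty is that each pseudo-outcome depends on the whole sample. WGC expand the cumulative sum of the pseudo-outcomes into a linear term and three remainders, one of which is controlled by the $U$-process inequality of \citet{NP}. They bound each remainder both globally and locally, and then verify the hypotheses of two general theorems of \citet{WC}. That theory in turn rests on a generalized switch relation, a rate-of-convergence argument and the argmin continuous mapping theorem.

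Later work has extended this approach. \citet{CJN} repaired the generalized switch relation and treated the estimator under high-level conditions, which they verified for sample-split nuisance estimators. \citet{Doss} allowed other degrees of flatness and developed likelihood ratio intervals; without sample splitting, he retains the entropy condition that WGC introduced for the $U$-process. We know of no earlier direct proof of the theorem.

\subsection{Parameter of interest and statistical model}

We observe independent copies $O_1,\dots,O_n$ of $O=(Y,A,W)\sim P_0$. The exposure $A$ has distribution function $F_0$ and a positive density $f_0$ on an interval $\s{A}$, and the covariate vector $W\in\s{W}$ has law $Q_0$. Let $\mu_0(u,w)$ and $\sigma_0^2(u,w)$ be the conditional mean and variance of $Y$ given $(A,W)=(u,w)$. Let $g_0(u,w)$ be the conditional density of $A$ at $u$ given $W=w$, divided by $f_0(u)$. Thus $W$ has law $g_0(u,w)Q_0(dw)$ given $A=u$. The target is
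\[\theta_0(u):=\int\mu_0(u,w)\,Q_0(dw),\]
which is assumed finite and non-decreasing on $\s{A}$. So that $\theta_0$ is well defined, $E_0|Y|<\infty$ and $g_0>0$ throughout. We fix a point $a$ with $F_0(a)\in(0,1)$.

\subsection{Contribution and organization of the article}

In this article, we:
\begin{enumerate}
\item prove the limit theorem of WGC from the max-min formula and textbook facts about ordinary empirical processes, using no result of WGC or of \citet{WC} and no limit theorem for isotonic regression;
\item remove the stronger entropy requirement that WGC place on the outcome regression;
\item show by counterexample that three conditions used in the original proof must be added to the original statement.
\end{enumerate}

Section~\ref{approach} defines the estimator and explains the two ideas of the proof. Section~\ref{theory} states the theorem and compares its conditions with those of WGC, and Section~\ref{remarks} concludes. Complete proofs follow in the Supplementary Material.

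\section{Proposed approach}\label{approach}

\subsection{Review of isotonic regression}\label{review}

Let $z_1,\dots,z_n$ be any responses, listed in increasing order of exposure, and suppose that $m\ge1$ of the exposures are at most $a$. The isotonic fit $r_n(a)$ is the left derivative at $m$ of the greatest convex minorant of the points $(l,z_1+\dots+z_l)$, $0\le l\le n$. Equivalently \citep[Chapter~1]{Barlow},
\begin{equation}\label{maxmin}
r_n(a)=\max_{0\le j<m}\ \min_{m\le l\le n}\ \frac{z_{j+1}+\dots+z_l}{l-j}.
\end{equation}
We use two well-known consequences. First, changing each response by at most $\delta$ changes the fit by at most $\delta$. Second, for $c\in\R$ and $C_l:=\sum_{i\le l}(z_i-c)$,
\begin{equation}\label{switch}
\min_{l\ge m}C_l<\min_{j\le m}C_j\ \Longrightarrow\ r_n(a)<c,
\qquad
\min_{l\ge m}C_l>\min_{j\le m}C_j\ \Longrightarrow\ r_n(a)>c.
\end{equation}
Indeed, $r_n(a)-c$ is the max-min of $(C_l-C_j)/(l-j)$. In the first case, the minimizing $l$ makes this ratio negative for all $j$. In the second, the minimizing $j$ is less than $m$ and makes it positive for all $l$. This is a form of the switch relation of \citet{Groeneboom}.

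\subsection{Definition of the estimator}

The pseudo-outcome of \citet{Kennedy} is
\[\xi_{\mu,g,Q}(y,u,w):=\frac{y-\mu(u,w)}{g(u,w)}+\int\mu(u,z)\,Q(dz).\]
Let $\mu_n$ and $g_n$ be estimators of $\mu_0$ and $g_0$, possibly built from all the data, and let $Q_n$ be the empirical law of $W_1,\dots,W_n$. The estimator $\theta_n(a)$ of WGC is the fit \eqref{maxmin} with responses $\xi_{\mu_n,g_n,Q_n}(O_i)$.

\subsection{Two simplifications}

The first idea is to deal with $Q_n$ before summing, since it is the summation over $i$ that creates a $U$-process. In a single pseudo-outcome, $A_i$ is independent of every $W_j$ with $j\ne i$. Given $A_i$, the error from using $Q_n$ instead of $Q_0$ is therefore an ordinary empirical process, apart from one term. The largest of these $n$ errors is $o_P(n^{-1/3})$, so by \eqref{maxmin} they can all be discarded.

The second idea is to study the local cumulative sum process on the whole line, divided by $1+|t|$. Write $I_t(v):=\one(v\le t)-\one(v\le0)$. The weighted indicators satisfy
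\begin{equation}\label{envelope}
k_t(v):=\frac{I_t(v)}{1+|t|},\qquad |k_t(v)|\le k(v):=\frac1{1+|v|},\qquad \int k^2(v)\,dv<\infty.
\end{equation}
Because $k$ is square integrable, the functional central limit theorem is as easy to apply for $t\in\R$ as for $t$ in a compact set. It shows that the noise grows sublinearly in $|t|$, while monotonicity makes the drift grow at least linearly. No separate rate argument is needed.

Weighted supremum norms are an old device in weak convergence \citep{Muller,OReilly}, and leave-one-out conditioning is also standard. We also borrow the device of confining estimated functions to deterministic shrinking sets; see \citet{VW07}. Our contribution is to show that these suffice for the present theorem.

\section{Theoretical properties}\label{theory}

\subsection{Convergence in distribution}

For a class $\s{F}$ with envelope $\Phi$, define the uniform entropy integral
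\[J(\delta,\s{F}):=\int_0^\delta\Big\{1+\log\sup_QN\big(\epsilon\|\Phi\|_{Q,2},\s{F},L_2(Q)\big)\Big\}^{1/2}d\epsilon,\]
where $N$ is the covering number and $Q$ ranges over finitely supported probability measures with $Q\Phi>0$. Like WGC, we take the usual measurability requirements on function classes for granted. For the sets $\s{S}_j$ and the constant $\varepsilon_0$ below, put
\[d_j(f):=\sup_{|u-a|\le\varepsilon_0}\Big\{\int \one_{\s{S}_j}(u,w)f(u,w)^2\,Q_0(dw)\Big\}^{1/2}.\]
We use the following conditions, of which the first five are numbered as in WGC.
\begin{description}[style=multiline,leftmargin=1.1cm]
\item[(A1)] With probability tending to one, $\mu_n\in\s{F}_0$ and $g_n\in\s{F}_1$. Here $\s{F}_0$ and $\s{F}_1$ are fixed classes whose members satisfy $|\mu|\le K_0$ and $0<K_1\le g\le K_2$, respectively, and $J(1,\s{F}_0)+J(1,\s{F}_1)<\infty$ for the constant envelopes.
\item[(A2)] $P_0(\mu_n-\mu_\infty)^2+P_0(g_n-g_\infty)^2=o_P(1)$ for some $\mu_\infty\in\s{F}_0$ and $g_\infty\in\s{F}_1$.
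\item[(A3)] There are sets $\s{S}_1,\s{S}_2,\s{S}_3\subseteq\s{A}\times\s{W}$, whose union has $P_0$-probability one, such that $\mu_\infty=\mu_0$ on $\s{S}_1\cup\s{S}_3$ and $g_\infty=g_0$ on $\s{S}_2\cup\s{S}_3$.
\item[(A4)] For some $\varepsilon_0>0$, we have $d_2(\mu_n-\mu_\infty)+d_1(g_n-g_\infty)=o_P(1)$ and
\[d_1(\mu_n-\mu_\infty)+d_2(g_n-g_\infty)+d_3(\mu_n-\mu_\infty)\,d_3(g_n-g_\infty)=o_P(n^{-1/3}).\]
\item[(A5)] $F_0$ and $\theta_0$ are differentiable at $a$, with $F_0'(a)=f_0(a)$. The functions $\mu_0,g_0,\sigma_0^2,\mu_\infty,g_\infty$ are bounded for $u$ near $a$, uniformly in $w$, and are continuous at $u=a$ for each $w$.
\item[(A6)] The following hold:
\begin{enumerate}[(a)]
\item $d_3(\mu_n-\mu_\infty)+d_3(g_n-g_\infty)=o_P(1)$;
\item for every $\eta>0$, $E_0[Y^2\one(|A-a|\le r,\ |Y|>\eta/r)]=o(r)$ as $r\downarrow0$;
\item $\theta_0(u)\ne\theta_0(a)$ for $u\ne a$.
\end{enumerate}
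\end{description}
Let $B$ be a standard two-sided Brownian motion. The process $B(t)+t^2$ almost surely has a unique minimizer $\Ch$ \citep[Lemma~2.6]{KP}, whose symmetric law is Chernoff's distribution.

\begin{thm}[Convergence in distribution]\label{main}
Under (A1)--(A6),
\[n^{1/3}[\theta_n(a)-\theta_0(a)]\indist\left[\frac{4\theta_0'(a)\kappa_0(a)}{f_0(a)}\right]^{1/3}\Ch,\]
where, with $\theta_\infty(u):=\int\mu_\infty(u,w)Q_0(dw)$,
\[\kappa_0(a):=\int E_0\left[\left\{\frac{Y-\mu_\infty(a,w)}{g_\infty(a,w)}+\theta_\infty(a)-\theta_0(a)\right\}^2\,\middle|\,A=a,W=w\right]g_0(a,w)\,Q_0(dw).\]
\end{thm}

The conclusion and conditions (A2)--(A4) are those of WGC. Condition (A1) is weaker than theirs, which bounds the entropies of $\s{F}_0$ and $\s{F}_1$ by multiples of $\epsilon^{-V/2}$ and $\epsilon^{-V}$ for some $V<2$. For example, if $\s{F}_0$ is a H\"older ball of smoothness $s$ on a cube of dimension $p$, their condition requires $s>p$ and ours requires $s>p/2$.

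Condition (A5) is also weaker. WGC assume continuous differentiability uniformly in $w$, which their proof takes to include local boundedness, and which makes $\theta_0$ differentiable. \citet{Doss} already noted that continuity of the nuisance functions is enough.

\subsection{Conditions implicit in the original statement}

Condition (A6) is not printed in Theorem~2 of WGC, but their proof uses each part of it. Part (a) says that both nuisance estimators are locally consistent on $\s{S}_3$. This matches their description of that set, and they need it for the empirical process remainder. Part (b) is the Lindeberg condition that they assert when checking condition (B2) of \citet{WC}. It holds, for instance, if a conditional moment of $Y$ of order greater than two is bounded near $a$. Part (c) follows from $\theta_0'(a)>0$, which the general theory they invoke requires. It also allows some curves with $\theta_0'(a)=0$.

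No proof can dispense with these conditions.

\begin{prop}[Role of condition (A6)]\label{counter}
For each part of (A6), there is an example in which the other two parts hold, as do conditions (A1)--(A5) as printed in WGC, but the conclusion of Theorem~\ref{main} fails.
\end{prop}

\section{Concluding remarks}\label{remarks}

WGC attribute the asymmetry between their two entropy conditions to the double sum in the estimator. Theorem~\ref{main} shows that the asymmetry is unnecessary. The bound responsible, Lemma~\ref{loo}, concerns only the pseudo-outcomes, so it can also be used with other regression methods that are stable in supremum norm. It does rely on the entropy bound being uniform over measures, since an entropy bound under $P_0$ alone need not control the functions $\mu(u,\cdot)$ at a fixed $u$. We have not treated the cross-fitted estimator, which is the subject of separate results in WGC.

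\section*{Supplementary material: technical results}

We write $\Pn$ for the empirical measure and $\Gn:=n^{1/2}(\Pn-P_0)$. The operators $P_0$ and $E_0$ hold estimated functions fixed, and $\lesssim$ hides a constant that does not depend on $n$. We work on the event that $\mu_n\in\s{F}_0$, $g_n\in\s{F}_1$ and some $A_i\le a$, whose probability tends to one.

We use three general facts from \citet{VW}, valid for any sampling law $P_0$.
\begin{description}[style=multiline,leftmargin=1.1cm]
\item[(E1)] (Theorems 2.14.1 and 2.4.3.) Let $\s{F}$ have envelope $\Phi$ and $J(1,\s{F})<\infty$. Then $E\sup_{\s{F}}|\Gn f|^8\le CJ(1,\s{F})^8P_0\Phi^8$ for a universal $C$. If $P_0\Phi<\infty$, then $\sup_{\s{F}}|(\Pn-P_0)f|=o_P(1)$.
\item[(E2)] (Theorems 2.6.7 and 2.10.20.) Let $\s{K}$ be a VC-subgraph class with any envelope, such as a class of multiples of indicators of intervals. For the product envelope and $\delta\le1$, we have $J(\delta,\s{K}\cdot\s{F})\le C[J(\delta,\s{F})+\delta\sqrt{\log(e/\delta)}\,]$, where $C$ depends only on the VC index.
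\item[(E3)] (Theorem 2.11.22.) Let $\s{H}_n=\{\phi_{n,\tau}:\tau\in\s{T}\}$ have envelope $\Phi_n$, where $(\s{T},\rho)$ is a totally bounded semimetric space. Suppose that $P_0\Phi_n^2=O(1)$ and that, for all $\eta>0$ and $r_n\downarrow0$,
\[P_0\Phi_n^2\one(\Phi_n>\eta\sqrt n)\to0,\qquad J(r_n,\s{H}_n)\to0,\qquad\sup_{\rho(\tau,\tau')<r_n}P_0(\phi_{n,\tau}-\phi_{n,\tau'})^2\to0.\]
If the covariances converge pointwise, then $\tau\mapsto\Gn\phi_{n,\tau}$ converges weakly in $\ell^\infty(\s{T})$ to the tight centered Gaussian process with the limiting covariance.
\end{description}

We begin by normalizing the problem. Subtracting $\theta_0(a)$ from $Y$ and from every $\mu$ shifts all pseudo-outcomes, and hence the fit, by that constant. Relabeling the exposure as $F_0(A)-F_0(a)$ does not change the fit, as WGC observed. Both operations preserve (A1)--(A6), $\kappa:=\kappa_0(a)$ and $b:=\theta_0'(a)/f_0(a)$. We may therefore assume that
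\[a=0,\qquad\theta_0(0)=0,\qquad\theta_0'(0)=b,\qquad f_0=1\text{ on }\s{A}\supset[-\varepsilon_0,\varepsilon_0],\]
with $\varepsilon_0$ so small that the bounds in (A5) hold for $|u|\le\varepsilon_0$. We put $h:=n^{-1/3}$.

\subsection*{Supporting lemmas}

The first lemma allows us to replace $Q_n$ by $Q_0$.

\begin{lemma}\label{loo}
Under (A1), $\max_{i\le n}\left|\int\mu_n(A_i,w)(Q_n-Q_0)(dw)\right|=O_P(n^{-3/8})=o_P(h)$.
\end{lemma}
\begin{proof}
The $i$th term is at most $2K_0/n+n^{-1/2}D_i$, where
\[D_i:=\sup_{\mu\in\s{F}_0}\bigg|\frac1{\sqrt{n-1}}\sum_{j\ne i}\Big\{\mu(A_i,W_j)-\int\mu(A_i,w)Q_0(dw)\Big\}\bigg|.\]
Given $A_i=u$, the $W_j$ with $j\ne i$ are a random sample from $Q_0$. The $L_2(Q)$ distance between $\mu(u,\cdot)$ and $\mu'(u,\cdot)$ is the $L_2(\delta_u\times Q)$ distance between $\mu$ and $\mu'$, where $\delta_u$ is the point mass at $u$. Hence $\{\mu(u,\cdot):\mu\in\s{F}_0\}$ has entropy integral at most $J(1,\s{F}_0)$ for every $u$. By (E1), $ED_i^8\lesssim1$. Thus $E\max_iD_i^8\lesssim n$, and $\max_iD_i=O_P(n^{1/8})$.
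\end{proof}

The second lemma translates the conditions into properties of the pseudo-outcomes. Define
\begin{gather*}
\xi_n:=\xi_{\mu_n,g_n,Q_0},\qquad\xi_\infty:=\xi_{\mu_\infty,g_\infty,Q_0},\qquad\Xi:=\{\xi_{\mu,g,Q_0}:\mu\in\s{F}_0,\ g\in\s{F}_1\},\\
\|f\|_*^2:=\esssup_{|u|\le\varepsilon_0}E_0(f^2\mid A=u).
\end{gather*}
The calculations are standard; compare \citet[Lemmas 5.1 and 5.2]{VL} for part (a) and \citet{Kennedy} for part (c).

\begin{lemma}\label{pseudo}
Under (A1)--(A6):
\begin{enumerate}[(a)]
\item $\Xi$ has an envelope $C(1+|y|)$, and $J(1,\Xi)<\infty$;
\item $\|\xi_n-\xi_\infty\|_*=o_P(1)$ and $P_0|\xi_n-\xi_\infty|=o_P(1)$;
\item $E_0(\xi_\infty\mid A)=\theta_0(A)$ almost surely, and $\|E_0(\xi_n\mid A)-\theta_0(A)\|_*=o_P(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds in (A1) give the envelope. With $\Delta:=|\mu-\mu'|+|g-g'|$, they also give
\begin{equation}\label{lipschitz}
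|\xi_{\mu,g,Q_0}-\xi_{\mu',g',Q_0}|(y,u,w)\lesssim(1+|y|)\Delta(u,w)+\int\Delta(u,z)Q_0(dz).
\end{equation}

(a) Given $Q$, let $\tilde Q$ be the probability measure proportional to $(1+|y|)^2Q$. Let $R:=\frac12(\tilde Q_{A,W}+\tilde Q_A\times Q_0)$, where the subscripts on $\tilde Q$ denote marginals. By Jensen's inequality, the $L_2(Q)$ norm of \eqref{lipschitz} is $\lesssim\|1+|y|\|_{Q,2}\|\Delta\|_{R,2}$. So $\epsilon$-nets for $\s{F}_0$ and $\s{F}_1$ in $L_2(R)$ yield a net for $\Xi$ of radius $\lesssim\epsilon\|1+|y|\|_{Q,2}$. The entropy bounds in (A1) apply to $R$, up to a constant factor in the radius, because any finite set of bounded functions with $L_2(R)$ distances exceeding $\epsilon$ keeps this property under some empirical measure drawn from $R$.

(b) Since $g_0>0$, the measure $F_0\times Q_0$ is absolutely continuous with respect to the law of $(A,W)$. In particular, for almost every $u$, the point $(u,w)$ lies in some $\s{S}_j$ for $Q_0$-almost every $w$. Put $\Delta_n:=|\mu_n-\mu_\infty|+|g_n-g_\infty|$. By \eqref{lipschitz} and (A5), $\|\xi_n-\xi_\infty\|_*\lesssim\sum_jd_j(\Delta_n)$, which is $o_P(1)$ by (A4) and (A6a). Also by \eqref{lipschitz}, $P_0|\xi_n-\xi_\infty|\lesssim P_0(L\Delta_n)$ for the integrable function $L:=1+|Y|+1/g_0(A,W)$. As $\Delta_n$ is bounded, $P_0(L\Delta_n)\lesssim MP_0\Delta_n+P_0L\one(L>M)$ for every $M$. Now use (A2) and let $M\to\infty$.

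(c) Integrating first over $Y$ and then over $W$ gives
\[E_0(\xi_{\mu,g,Q_0}\mid A=u)-\theta_0(u)=\int\frac{(\mu-\mu_0)(g-g_0)}{g}(u,w)\,Q_0(dw).\]
At $(\mu_\infty,g_\infty)$, this vanishes for almost every $u$ by (A3). At $(\mu_n,g_n)$, split the integral over the sets $\s{S}_j$ and use (A5) and the Cauchy--Schwarz inequality. For almost every $|u|\le\varepsilon_0$, its absolute value is at most a constant times the sum displayed in (A4).
\end{proof}

The third lemma is the weighted limit theorem. For fixed $x\in\R$, write $\chi:=\one(|A|\le\varepsilon_0)$ and
\[Z_n(t):=h^{-1/2}\,\Gn\big[I_{th}(A)\,\chi\,(\xi_n-xh)\big],\qquad t\in\R.\]

\begin{lemma}\label{clt}
Under (A1)--(A6), $Z_n(t)/(1+|t|)$ converges weakly in $\ell^\infty(\R)$ to $\sqrt\kappa B(t)/(1+|t|)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{pseudo}(b), there are constants $\delta_n\downarrow0$ such that $\|\xi_n-\xi_\infty\|_*\le\delta_n$ with probability tending to one. For $\xi\in\Xi$, let $\xi^{[n]}:=\xi$ if $\|\xi-\xi_\infty\|_*\le\delta_n$, and let $\xi^{[n]}:=\xi_\infty$ otherwise. Recalling \eqref{envelope}, we apply (E3) to
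\[\phi_{n,t,\xi}:=h^{-1/2}k_t(A/h)\,\chi\,(\xi^{[n]}-xh),\qquad\Phi_n:=Ch^{-1/2}k(A/h)\,\chi\,(1+|Y|),\]
with $C$ large enough. The index set is $\R\times\Xi$, with the semimetric $\rho((s,\xi),(t,\xi')):=\|k_s-k_t\|_{L_2(\R)}$, which ignores $\xi$. It is totally bounded, because $t\mapsto k_t$ is continuous in $L_2(\R)$ and tends to zero as $|t|\to\infty$. The entropy condition holds by (E2) and Lemma~\ref{pseudo}(a).

For the moments, put $q(u):=E_0(\chi\xi_\infty^2\mid A=u)$, taken to be zero when $|u|>\varepsilon_0$. For $|u|\le\varepsilon_0$,
\[q(u)=\int\bigg[\frac{\sigma_0^2}{g_\infty^2}+\Big\{\frac{\mu_0-\mu_\infty}{g_\infty}+\theta_\infty(u)\Big\}^2\bigg](u,w)\,g_0(u,w)\,Q_0(dw).\]
By (A5) and bounded convergence, $q$ is bounded and $q(u)\to\kappa$ as $u\to0$. The Cauchy--Schwarz inequality given $A=u$, followed by the substitution $u=hv$, shows that, uniformly in all indices,
\[\Big|P_0\phi_{n,s,\xi}\phi_{n,t,\xi'}-\kappa\int k_sk_t\Big|\lesssim\delta_n+h+\int k^2(v)\,|q(hv)-\kappa|\,dv\longrightarrow0.\]
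This gives the increment condition in (E3). Since $|P_0\phi_{n,t,\xi}|\lesssim h^{1/2}\int|k_t|\le h^{1/2}$, it also shows that the covariances converge to $\kappa\int k_sk_t$.

For the envelope, the same substitution gives $P_0\Phi_n^2\lesssim\int k^2$ and, for every $M>0$,
\[P_0\Phi_n^2\one(\Phi_n>\eta\sqrt n)\lesssim h^{-1}E_0\big[(1+|Y|)^2\one\{|A|\le Mh,\ C(1+|Y|)>\eta/h\}\big]+\int_{|v|>M}k^2(v)\,dv.\]
The first term tends to zero by (A6b), and the second is small for large $M$.

Thus $\Gn\phi_{n,t,\xi}$ converges weakly in $\ell^\infty(\R\times\Xi)$. The limit is $(t,\xi)\mapsto\sqrt\kappa B(t)/(1+|t|)$, since this process has covariance $\kappa\int k_sk_t$ and is tight, its paths being continuous in $t$ and vanishing at infinity. These paths do not depend on $\xi$, so $\sup_{t,\xi}|\Gn(\phi_{n,t,\xi}-\phi_{n,t,\xi_\infty})|=o_P(1)$ by the continuous mapping theorem. We may therefore substitute $\xi=\xi_n$. With probability tending to one, the resulting process is $Z_n(t)/(1+|t|)$.
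\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

Let $hT_n$ be the isotonic fit at $0$ with responses $\xi_n(O_i)$, and let $T:=(4b\kappa)^{1/3}\Ch$. By Lemma~\ref{loo} and \eqref{maxmin}, $n^{1/3}\theta_n(0)=T_n+o_P(1)$. It suffices to show that, for every $x$,
\begin{equation}\label{goal}
\liminf_nP(T_n<x)\ge P(T<x)\qquad\text{and}\qquad\liminf_nP(T_n>x)\ge P(T>x).
\end{equation}
We prove the first inequality. We may assume that $b>0$ or $x>0$, since otherwise $P(T<x)=0$. Define
\[S_n(t):=h^{-2}\,\Pn\big[I_{th}(A)(\xi_n-xh)\big],\qquad\Theta(u):=E_0[I_u(A)\theta_0(A)].\]
In the notation of \eqref{switch} with $c=xh$, the values of $S_n$ are $h(C_l-C_m)$, with $l\ge m$ for $t\ge0$ and $l\le m$ for $t\le0$. Hence
\begin{equation}\label{compare}
\inf_{t\ge0}S_n(t)<\inf_{t\le0}S_n(t)\quad\Longrightarrow\quad T_n<x.
\end{equation}

\paragraph{The range $|t|>\varepsilon_0/h$.} By Lemma~\ref{pseudo}, (E1) and (E2),
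\[\sup_t|h^2S_n(t)-\Theta(th)|\le\sup_{u\in\R,\,\xi\in\Xi}\big|(\Pn-P_0)[I_u(A)\xi]\big|+P_0|\xi_n-\xi_\infty|+|x|h=o_P(1).\]
By monotonicity and (A6c), $\Theta(u)\ge\min\{\Theta(-\varepsilon_0),\Theta(\varepsilon_0)\}>0$ for $|u|>\varepsilon_0$. So, with probability tending to one, $S_n$ is positive throughout this range.

\paragraph{The range $|t|\le\varepsilon_0/h$.} Writing $\Pn=n^{-1/2}\Gn+P_0$ and using Lemma~\ref{pseudo}(c), we obtain
\[S_n(t)=Z_n(t)+h^{-2}\Theta(th)-xt+|t|\,o_P(1),\]
where the $o_P(1)$ term is uniform in $t$. On $[-\varepsilon_0,\varepsilon_0]$, the function $\Theta(u)=\int_0^u\theta_0=bu^2/2+o(u^2)$ is convex. By Lemma~\ref{clt}, for each $M\ge1$, $S_n$ therefore converges weakly in $\ell^\infty[-M,M]$ to
\[S(t):=\sqrt\kappa B(t)+bt^2/2-xt.\]
By convexity, we also have, uniformly over $-\varepsilon_0/h\le t\le-M$,
\[\frac{S_n(t)}{|t|}\ge\frac{bM}2+x-\sup_{|s|\ge M}\frac{|Z_n(s)|}{|s|}-o_P(1).\]
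The supremum is a continuous functional of the weighted process in Lemma~\ref{clt}. Combining the two ranges gives
\[\limsup_nP\Big(\inf_{t\le-M}S_n(t)<0\Big)\le\alpha_M:=P\bigg(\sqrt\kappa\sup_{|s|\ge M}\frac{|B(s)|}{|s|}\ge\frac{bM}2+x\bigg).\]
Since $B(s)/s\to0$ almost surely as $|s|\to\infty$, and $b>0$ or $x>0$, we have $\alpha_M\to0$.

\paragraph{Passage to the limit.} Because $S_n(0)=0$, the infimum of $S_n$ over $t\le0$ equals its infimum over $[-M,0]$ unless $\inf_{t\le-M}S_n(t)<0$. Its infimum over $t\ge0$ is always at most its infimum over $[0,M]$. By \eqref{compare} and the portmanteau theorem,
\[\liminf_nP(T_n<x)\ge P\Big(\inf_{[0,M]}S<\inf_{[-M,0]}S\Big)-\alpha_M.\]
Letting $M\to\infty$ and using Fatou's lemma, we find that
\[\liminf_nP(T_n<x)\ge P\Big(\inf_{t\ge0}S(t)<\inf_{t\le0}S(t)\Big).\]
We claim that the right side equals $P(T<x)$. If $b=0$ and $x>0$, then $S(t)\to\mp\infty$ as $t\to\pm\infty$, and both probabilities are one. If $b>0$, then $S(t)$ equals $\sqrt\kappa B(t)+\frac b2(t-x/b)^2$ up to a constant. By stationarity of increments, scaling and symmetry of $B$, it has a unique minimizer, distributed as $x/b-(4\kappa/b^2)^{1/3}\Ch=(x-T)/b$. The event on the right says that this minimizer is positive, which proves the claim.

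The second inequality in \eqref{goal} is the mirror image. We may assume that $b>0$ or $x<0$. We then use the second implication in \eqref{switch} and bound $S_n(t)/t$ for $t\ge M$, with $bM/2-x$ in place of $bM/2+x$. \qed

\section*{Supplementary material: counterexamples}

\subsection*{Proof of Proposition~\ref{counter}}

In each example, $A$ is uniform on $[-1,1]$, $a=0$ and $W$ is constant, so that $g_0=1$ and $\mu_0=\theta_0$. The nuisance estimators are deterministic and lie in bounded VC-subgraph classes, so they meet the entropy bounds of WGC. One of the sets $\s{S}_j$ is the whole space and the other two are empty.

\paragraph{Without (A6a).} Let $Y=A+e$, where $e$ is an independent fair sign, and let $\mu_n=\mu_\infty=\mu_0$. Put $g^r(u):=1+\one(|u|\le r)$. For fixed $r>0$, Theorem~\ref{main} applies with $g_n=g_\infty=g^r$ and $\s{S}_1$ the whole space, and gives $n^{1/3}\theta_n(0)\indist2^{1/3}\Ch$. Since weak convergence is metrizable, the same limit holds with $g_n=g^{r_n}$ if $r_n\downarrow0$ slowly enough. This sequence satisfies all conditions except (A6a), with $g_\infty=1$ and $\s{S}_3$ the whole space. The asserted limit would then be $2\Ch$.

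\paragraph{Without (A6b).} Let $Y=A+e$, $\mu_n=\mu_\infty=\mu_0$ and $g_n=g_\infty=1$. Given $A$ with $1/(j+1)<|A|\le1/j$, let $e=\pm p_j^{-1/2}$ with probability $p_j/2$ each, and let $e=0$ otherwise. For any $p_j\in(0,1]$, we have $\sigma_0^2=1$, all conditions other than (A6b) hold, and the asserted limit is $2\Ch$.

We choose the $p_j$ recursively. Let $P^j$ be the law obtained by setting $e=0$ on $|A|\le1/j$, which depends only on $p_1,\dots,p_{j-1}$. Theorem~\ref{main} applies to $P^j$ with $\kappa_0(0)=0$. So, starting from $n_0:=0$, we can pick $n_j>n_{j-1}$ such that $n_j^{1/3}|\theta_{n_j}(0)|\le1/j$ with probability at least $1-1/j$ under $P^j$. Set $p_j:=1/(jn_j)$. This sequence decreases, so samples of size $n_j$ from $P_0$ and $P^j$ can be coupled to agree with probability at least $1-n_jp_j=1-1/j$. Hence $n_j^{1/3}\theta_{n_j}(0)\to0$ in probability under $P_0$.

\paragraph{Without (A6c).} Let $Y=0$, $g_n=g_\infty=2$, $\mu_\infty=0$ and $\mu_n(u)=n^{-1/4}\one(u<-1/2)$. Take $\s{S}_1$ to be the whole space and $\varepsilon_0=1/4$. All conditions except (A6c) hold, and the asserted limit is zero. The pseudo-outcomes $\mu_n(A_i)/2$ are non-increasing in $A_i$, so their isotonic fit is their mean, which is $n^{-1/4}\{1/8+o_P(1)\}$. Hence $n^{1/3}\theta_n(0)\to\infty$ in probability. \qed

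\end{document}
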